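# TWO SHARP THRESHOLDS FOR WEIGHTED EMPIRICAL DISTRIBUTION FUNCTIONS IN THE NON-I.I.D. CASE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine the limits of two strengthenings of van Zuylen's weighted bound for the empirical df of independent, non-identically distributed real observations.

First, the sample is split into strata, each weighted through its own average df. Let the weight $q$ be symmetric, with $q(u)$ nondecreasing and $q(u)/\sqrt u$ nonincreasing on $(0,\frac12]$. Then the bound holds uniformly over all df's and stratifications if and only if $\int_0^{1/2}du/(q^2(u)\log(1/u))<\infty$. This is strictly more than the Chibisov–O'Reilly test requires. For symmetric weights that are nondecreasing and at least $\sqrt u$ on $(0,\frac12]$, an example and a matching upper bound give the worst case for any number of strata, with the exact leading constant.

Second, the factor $\bar F_N(1-\bar F_N)$, which appears to the power $\frac12-\delta$, can be replaced by the true variance if and only if $\delta\ge\frac14$.

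KEY WORDS & PHRASES: *Weighted empirical process, heterogeneous observations, integral test.*

## 1. INTRODUCTION

For $N=1,2,\dots$, consider independent real random variables $X_1,\dots,X_N$ whose distribution functions (df's) $F_1,\dots,F_N$ may change with $N$ and may have jumps. Write $\mathbb F_N$ for the empirical df and $\bar F_N=N^{-1}\sum_nF_n$. Call a statistic *uniformly tight* if the probability that it exceeds $M$ tends to zero as $M\to\infty$, uniformly in $N$ and the df's.

VAN ZUYLEN [16, theorem 2] proved that, for every $\delta\in(0,\frac12]$,

$$\sup_x\frac{N^{1/2}|\mathbb F_N(x)-\bar F_N(x)|}{(\bar F_N(x)(1-\bar F_N(x)))^{1/2-\delta}}\tag{1.1}$$

is uniformly tight. Later inequalities for weighted processes in this setting are in MARCUS & ZINN [12] and SHORACK & WELLNER [15, chapter 25]. The denominator of (1.1) depends on the $F_n$ only through their average. We ask how far the result can be improved when the weight takes the heterogeneity into account. This is done in two ways, and in both the threshold differs from the i.i.d. one.

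The first theorem concerns stratified samples. A *weight* is a function $q:(0,1)\to(0,\infty]$ that is nondecreasing on $(0,\frac12]$ and satisfies $q(u)=q(1-u)$; we set $q(0)=q(1)=\infty$. A *stratification* is a non-random partition of $\{1,\dots,N\}$. For a stratum $S$, let $\mathbb F_S$ and $\bar F_S$ be the empirical and the average df of its members. Put

$$T_N=\sup_x\Big|N^{-1/2}\sum_S|S|\,\frac{\mathbb F_S(x)-\bar F_S(x)}{q(\bar F_S(x))}\Big|.\tag{1.2}$$

One stratum and $q(u)=(u(1-u))^{1/2-\delta}$ give (1.1). With strata of size one, each residual $1\{X_n\le x\}-F_n(x)$ is divided by $q(F_n(x))$, as in a sum of Pearson residuals. For i.i.d. observations the stratification has no effect.

For $0<u\le\frac12$ and $y>0$, let

$$\phi(u)=\frac{u}{q^2(u)},\qquad H_N(y)=\log\Big(1+\int_{[1/N,\,1/2]}1\{\phi(u)>y\}\frac{du}{u}\Big),\qquad H=\lim_{N\to\infty}H_N .$$

For $m=1,2,\dots,\infty$, let $J_{N,m}$ be the supremum of the areas of staircases with at most $m$ steps under the graph of $H_N$:

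$$J_{N,m}=\sup\sum_{i=1}^s(y_i-y_{i+1})H_N(y_i),\tag{1.3}$$

taken over finite $s\le m$ and $y_1>\dots>y_s>y_{s+1}=0$. Thus $J_{N,1}=\sup_y yH_N(y)$ and $J_{N,\infty}=\int_0^\infty H_N(y)\,dy$.

**THEOREM 1.** *For each $\varepsilon\in(0,1)$ there is a number $C=C(\varepsilon)$ with the following property. Let $q$ be a weight with $q(u)\ge\sqrt u$ on $(0,\frac12]$, let $N\ge1$ and $1\le m\le\infty$, and put $J=J_{N,m}$.*

*(a) There are a stratification with at most $m$ strata and continuous df's, identical within each stratum, such that*

$$E\big((1-\varepsilon)\sqrt{2J}-T_N\big)^+\le C .$$

*(b) For all df's and all stratifications with at most $m$ strata,*

$$E\big(T_N-(1+\varepsilon)\sqrt{2J}\big)^+\le C\log(2+J).$$

**COROLLARY.** *For any weight $q$, the statistic $T_N$ is tight uniformly in $N$, the df's and the stratification if and only if*

$$\int_0^\infty H(y)\,dy<\infty.\tag{1.4}$$

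*If $q(u)/\sqrt u$ is nonincreasing on $(0,\frac12]$, then (1.4) is equivalent to*

$$\int_0^{1/2}\frac{du}{q^2(u)\log(1/u)}<\infty.\tag{1.5}$$

*If $\phi$ is bounded and (1.4) fails, there is a single sequence $F_1,F_2,\dots$ of continuous df's for which $T_N\to\infty$ in probability, with strata of size one.*

The i.i.d. theory is governed by a different integral, $\int_0^{1/2}u^{-1}\exp(-cq^2(u)/u)\,du$. Weighted weak convergence holds exactly when it is finite for all $c>0$ (CHIBISOV [5], O'REILLY [14]). Tightness of the supremum holds exactly when it is finite for some $c$ (CSÖRGŐ, CSÖRGŐ, HORVÁTH & MASON [6]), which amounts to $\sup_y yH(y)<\infty$. Heterogeneity therefore replaces the largest rectangle under the graph of $H$ by the whole area. For instance, a weight with

$$q^2(u)=u\,\log\log(1/u)\,\log\log\log(1/u)$$

near zero passes the Chibisov–O'Reilly test and fails (1.4).

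To illustrate theorem 1, take $q^2(u)=u\,(1+\log\log(e/(2u)))^\gamma$ on $(0,\frac12]$.

- For $\gamma=0$ the worst case is asymptotic to $(2\log\log N)^{1/2}$ for every $m$. This is the i.i.d. value of JAESCHKE [10] and EICKER [8]; see BARTL & MENDELSON [2] for finite-sample bounds.
- For $0<\gamma<1$, unrestricted stratification raises the worst case by the asymptotic factor $(1-\gamma)^{-1/2}$.
- For $\gamma=1$ we have $J_{N,m}\uparrow m$ as $N\to\infty$. The supremum of $ET_N$ over all $N$ and all designs with at most $m$ strata is thus asymptotic to $\sqrt{2m}$ as $m\to\infty$. This is the order given by the triangle inequality, although the strata are independent.

We claim no novelty for $m=1$. For several strata, the closest results we know are general limit theorems such as those of ANDERSEN, GINÉ, OSSIANDER & ZINN [1], whose majorizing measure hypotheses have to be verified for the array at hand. The tree in our example, and the control of initial sums in (3.9), follow the generalized random energy model of DERRIDA [7]; see also BOVIER & KURKOVA [4].

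The second theorem keeps the numerator of (1.1) and lowers the denominator. The variance of $N^{1/2}\mathbb F_N(x)$ is

$$\sigma_N^2(x)=N^{-1}\sum_nF_n(x)(1-F_n(x))\le\bar F_N(x)(1-\bar F_N(x)).$$

EINMAHL & HE [9] exploit this reduction at a fixed quantile. To see whether it can be used at all points at once, put

$$T_N^*=\sup_{x:\,\sigma_N(x)>0}\frac{N^{1/2}|\mathbb F_N(x)-\bar F_N(x)|}{(\sigma_N^2(x))^{1/2-\delta}} .$$

**THEOREM 2.** *(a) If $\frac14\le\delta\le\frac12$, then $T_N^*$ is uniformly tight. The supremum restricted to $N\sigma_N^2(x)\ge1$ is uniformly tight for every $\delta\in(0,\frac12]$.*

*(b) If $0<\delta<\frac14$, then for every $z>0$,*

$$\lim_{N\to\infty}\ \sup_{F_1,\dots,F_N}P\big(T_N^*>zN^{1/2-2\delta}\big)=1-\exp\big(-2z^{-2/(1-2\delta)}\big).$$

*The limit is attained when $X_n$ is uniform on $((n-1)/N,\,n/N)$.*

For i.i.d. samples, a few observations dominate the supremum only when the exponent exceeds $\frac12$ (MASON [13]). Here this happens as soon as it exceeds $\frac14$.

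Besides Lévy's inequality and the Berry–Esseen theorem, we use two known results.

**LEMMA 1** (Bernstein; see [3]). *If $Z_1,\dots,Z_N$ are independent and centred, $|Z_n|\le b$ and $\sum EZ_n^2\le1$, then for $z\ge0$,*

$$P\Big(\Big|\sum Z_n\Big|\ge z\Big)\le2\exp\Big(-\frac{z^2}{2+2bz/3}\Big).$$

**LEMMA 2** (Mallows [11]). *If $(M_1,\dots,M_k)$ is multinomial, then for all $a_1,\dots,a_k$,*

$$P(M_1\le a_1,\dots,M_k\le a_k)\le\prod_l P(M_l\le a_l).$$

Section 2 gives an upper and a lower estimate for maxima. Section 3 contains the examples and the matching bounds. Our random functions are built from the indicators $1\{X_n\le x\}$ and from non-random functions with countably many discontinuities, so all suprema may be taken over countable sets.

## 2. SOME LEMMAS

For a function $f$ on an interval $I$, let $\operatorname{tv}(f;I)$ be its total variation, and put $\|f\|=\max(\sup_I|f|,\operatorname{tv}(f;I))$. The next proof uses the symmetrization and reordering device of MARCUS & ZINN [12].

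**LEMMA 3.** *Let $I_1,\dots,I_K$ be intervals, and let $f_{ni}$ be a random function on $I_i$ determined by $X_n$. Suppose that $\|f_{ni}\|\le b$ for all $n,i$, and that $\sum_nE\|f_{ni}\|^2\le\sigma^2$ for all $i$. Then, with an absolute constant $C$,*

$$E\max_i\sup_{I_i}\Big|\sum_n(f_{ni}-Ef_{ni})\Big|\le C\big(\sigma\sqrt{\log 2K}+b\log 2K\big).$$

PROOF. By symmetrization it is enough to bound $E\max_i\sup|\sum_n\theta_nf_{ni}|$, where the $\theta_n$ are independent random signs. Condition on the $X_n$, and write $h_{ni}=\|f_{ni}\|$ and $Q=\max_i\sum_nh_{ni}^2$.

If $\|f\|=h$ and $t(x)$ is the variation of $f$ up to $x$, then $f=(h+t+f)-(h+t)$. At the cost of a factor 2, we may thus replace $f_{ni}$ by a nondecreasing function $g_{ni}$ with values in $[0,3h_{ni}]$. With auxiliary independent uniform variables $U_n$,

$$g_{ni}(x)=E_U\big[3h_{ni}1\{3h_{ni}U_n<g_{ni}(x)\}\big].$$

For fixed $i$ and $U_1,\dots,U_N$, the sets of $x$ on which these indicators equal one are nested. As $x$ varies, the signed sum therefore runs through partial sums of the $3h_{ni}\theta_n$, in an order that does not depend on the signs. The inequalities of Jensen and Lévy give, for $\lambda>0$,

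$$E_\theta\exp\Big(\lambda\sup\Big|\sum_n\theta_ng_{ni}\Big|\Big)\le4\exp(9\lambda^2Q/2).$$

Summing over $i$ and optimizing $\lambda$ bounds the conditional expectation of the maximum by $C\sqrt{Q\log2K}$.

Finally, $e^t\le1+2t$ on $[0,1]$, so $E\exp(Q/b^2)\le K\exp(2\sigma^2/b^2)$. Hence $EQ\le2\sigma^2+b^2\log K$. □

**LEMMA 4.** *Let $0<\varepsilon\le\frac12$, let $\Delta$ exceed a suitable number depending only on $\varepsilon$, and put $k=\lfloor e^{(1-\varepsilon)\Delta}\rfloor$. Let $\mathbb G$ be the empirical df of $\nu$ independent uniform variables. Suppose that $0<u_1<\dots<u_k<u_{k+1}=1$, that $u_l\le e^{-4\Delta}u_{l+1}$ for $l\le k$, and that $\nu u_1\ge e^{3\Delta}$. Then $Z=\max_{l\le k}(\nu/u_l)^{1/2}(\mathbb G(u_l)-u_l)$ satisfies*

$$E\big((1-\varepsilon)\sqrt{2\Delta}-Z\big)^+\le1/\Delta .$$

PROOF. Put $z=(1-\varepsilon)\sqrt{2\Delta}$, $u_0=0$, $\alpha(u)=\nu^{1/2}(\mathbb G(u)-u)$ and $D_l=(\alpha(u_l)-\alpha(u_{l-1}))/\sqrt{u_l}$. Then

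$$E\big|Z-\max_{l\le k}D_l\big|\le\Big(\sum_{l\le k}u_{l-1}/u_l\Big)^{1/2}\le e^{-3\Delta/2}.\tag{2.1}$$

The standard deviation of $D_l$ lies between $1-e^{-4\Delta}$ and 1, and the underlying binomial count has variance at least $\frac12e^{3\Delta}$. For large $\Delta$, the Berry–Esseen theorem gives

$$P(D_l>z)\ge1-\Phi\Big(\frac z{1-e^{-4\Delta}}\Big)-Ce^{-3\Delta/2}\ge\Delta^{-1}e^{-(1-\varepsilon)^2\Delta}\ge\frac\Delta k,$$

where $\Phi$ is the standard normal df. By lemma 2, $P(\max D_l\le z)\le e^{-\Delta}$. Since $\max D_l\ge D_1$, the Cauchy–Schwarz inequality yields $E(z-\max D_l)^+\le(z+1)e^{-\Delta/2}$. Together with (2.1) this proves the lemma. □

## 3. PROOFS OF THE THEOREMS

For theorem 1 we take $\varepsilon\le\frac12$ and put $\rho=e^{-\varepsilon}$. The letter $C$ denotes varying numbers that depend only on $\varepsilon$. It suffices to obtain, in place of $1\pm\varepsilon$, factors that tend to 1 as $\varepsilon\to0$. By assumption $\phi\le1$, so $H_N(y)=0$ for $y\ge1$.

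**PROOF OF THEOREM 1(a).** The strata will move through their lower tails at very different speeds. Each one then has many nearly independent chances to become large while the earlier ones stand still. We may assume that $J$ exceeds any given number depending on $\varepsilon$, since otherwise the assertion is trivial.

*The sizes of the strata.* Take a staircase in (1.3) with all $y_i\le1$ and with area at least $\rho J$. Round each $y_i$ down to a power of $\rho$ and delete repetitions. The new staircase has area $A\ge\rho^2J$. Moreover $A=\sum y_i\Delta_i$, where $\Delta_1=H_N(y_1)$ and $\Delta_i=H_N(y_i)-H_N(y_{i-1})$ for $i>1$.

Since $\sum\sqrt{y_i}\le C$, the indices with $\Delta_i<\sqrt{A/y_i}$ contribute at most $C\sqrt A$ to this sum. Discard them and renumber the others as $1,\dots,s$, keeping their values $y_i$ and $\Delta_i$. Then $1\le s\le m$ and

$$\Delta_i\ge\sqrt{A/y_i},\qquad\Delta_1+\dots+\Delta_i\le H_N(y_i),\qquad A-C\sqrt A\le\sum_iy_i\Delta_i\le A.\tag{3.1}$$

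In particular, all $\Delta_i$ are large.

Let $p_i=y_i\Delta_i/A$, so that $p_i\ge1/\Delta_i$ and $\sum p_i\le1$. As $\Delta_i\le\log(1+\log N)$, each $Np_i$ is large. We can therefore choose stratum sizes $N_i\ge(1-\varepsilon)Np_i$ with sum $N$.

*The df's.* Put $k_i=\lfloor e^{(1-\varepsilon)\Delta_i}\rfloor$. By (3.1), $k_1\cdots k_i\le\exp(H_N(y_i)-\varepsilon\Delta_i)$. With respect to $du/u$, the set

$$\{u:\ e^{4\Delta_i}/N\le u\le e^{-4\Delta_i},\ \phi(u)>y_i\}$$

has measure at least $e^{H_N(y_i)}-1-8\Delta_i\ge\frac12e^{H_N(y_i)}$. A maximal subset of points whose logarithms are at least $4\Delta_i$ apart thus has at least $e^{H_N(y_i)}/(16\Delta_i)\ge k_1\cdots k_i$ elements.

Select $k_1\cdots k_i$ of these points. Label them $u_i(l_1,\dots,l_i)$, with $1\le l_j\le k_j$, so that they increase in the lexicographic order of the labels. Choose also points $x(l_1,\dots,l_s)\in(0,1)$ that increase in the lexicographic order.

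Give every member of stratum $i$ the piecewise linear df $F^{(i)}$ determined by $F^{(i)}(0)=0$, $F^{(i)}(1)=1$ and

$$F^{(i)}\big(x(l_1,\dots,l_s)\big)=u_i(l_1,\dots,l_i).$$

The ordering ensures that $F^{(i)}$ is nondecreasing.

*A point where the sum is large.* Write the empirical df of stratum $i$ as $\mathbb G_i\circ F^{(i)}$, with independent uniform empirical df's $\mathbb G_i$. Choose $l_1,l_2,\dots,l_s$ in turn, letting $l_i$ maximize

$$(N_i/u)^{1/2}(\mathbb G_i(u)-u),\qquad u=u_i(l_1,\dots,l_i).$$

Call the maximum $Z_i$, and put $z_i=(1-\varepsilon)\sqrt{2\Delta_i}$. The earlier choices are independent of $\mathbb G_i$, and $N_iu\ge e^{4\Delta_i}/(2\Delta_i)\ge e^{3\Delta_i}$. Lemma 4 therefore gives

$$E(z_i-Z_i)^+\le1/\Delta_i\le\sqrt{y_i}.$$

At the chosen point $x(l_1,\dots,l_s)$, the sum in (1.2), with its factor $N^{-1/2}$, equals $\sum_i(N_i\phi(u_i)/N)^{1/2}Z_i$. Since $y_i<\phi(u_i)\le1$,

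$$T_N\ge\sum_i(N_iy_i/N)^{1/2}z_i-\sum_i(z_i-Z_i)^+.\tag{3.2}$$

The second sum has expectation at most $C$. By (3.1), the first is at least

$$(1-\varepsilon)^{3/2}\sqrt{2/A}\,\sum_iy_i\Delta_i\ge(1-\varepsilon)^{5/2}\sqrt{2J}-C.\qquad\square$$

**PROOF OF THEOREM 1(b).** For $n\in S$, put $G_n=\bar F_S$, $v_n=\min(G_n,1-G_n)$, and

$$Y_n(x)=1\{X_n\le x\}-1\{G_n(x)>\tfrac12\},\qquad V_n=\min\big(G_n(X_n),\,1-G_n(X_n-)\big).$$

If $Y_n(x)\ne0$, then $V_n\le v_n(x)$. Since $\bar F_S$ is the average of the df's in $S$, we also have

$$\sum_{n\in S}E|Y_n(x)|=\sum_{n\in S}v_n(x),\qquad\sum_{n=1}^NP(V_n\le t)\le2Nt.\tag{3.3}$$

None of this requires continuity. For $B\subset(0,\frac12]$, let

$$g_n^B(x)=\frac{Y_n(x)\,1\{v_n(x)\in B\}}{N^{1/2}q(v_n(x))},\qquad\xi^B=\sum_n(g_n^B-Eg_n^B).$$

Then $\xi^B$ is additive in $B$, and $T_N=\sup|\xi^{(0,1/2]}|$.

*Step 1. Bins and levels.* Let $t_a=\frac12\rho^a$ and $B_a=(t_{a+1},t_a]$ for $a=0,1,\dots$. The bin $B_a$ has *level* $j\ge0$ if $\rho^{j+1}<\sup_{B_a}\phi\le\rho^j$. Bins on which $\phi$ vanishes contribute nothing and are ignored. Call $B_a$ *regular* if $t_{a+2}\ge1/N$. Put

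$$r_j=H_N(\rho^{j+3}),\qquad d_j=2^{j+3}(1+J)/\varepsilon .$$

The $r_j$ are nondecreasing, and $r_j\le d_j$ because $\rho^{j+3}r_j\le J$. Also $\sum_j2/d_j\le\varepsilon$.

Monotonicity of $q$ gives

$$\phi(u')\ge(u'/u)\,\phi(u)\qquad\text{for }u'\le u.\tag{3.4}$$

So if $B_a$ has level $j$, then $\phi>\rho^{j+3}$ throughout $B_{a+1}$. Each bin has $du/u$-measure $\varepsilon$. Hence there are at most $e^{r_j}/\varepsilon$ regular bins of level $j$.

The function $g_n^{B_a}$ vanishes outside two intervals, and on each of them it is monotone and of one sign. For a bin of level $j$, this gives

$$\|g_n^{B_a}\|\le4\rho^{j/2}(Nt_{a+1})^{-1/2}\,1\{V_n\le t_a\}.\tag{3.5}$$

*Step 2. Bins with few observations.* The union $B$ of the irregular bins lies in $(0,3/N]$. Thus $|g_n^B|\le(NV_n)^{-1/2}1\{V_n\le3/N\}$, and by (3.3),

$$E\sup|\xi^B|\le4N^{1/2}\int_0^{3/N}t^{-1/2}dt=8\sqrt3 .$$

Call a regular bin of level $j$ a *main* bin if $Nt_{a+1}\ge d_j^5$. There are at most $C\log d_j$ other regular bins of level $j$. For each of them, (3.3), (3.5) and lemma 3 with $K=1$ give $E\sup|\xi^{B_a}|\le C\rho^{j/2}$. The bins that are not main therefore contribute, in expectation, at most

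$$8\sqrt3+C\sum_j\rho^{j/2}\log d_j\le C\log(2+J).$$

Let $\Lambda_j$ be the union of the main bins of level $j$, and put

$$g_{nj}=\rho^{-j/2}g_n^{\Lambda_j},\qquad\xi_j=\rho^{-j/2}\xi^{\Lambda_j},\qquad p_j(x)=N^{-1}\#\{n:v_n(x)\in\Lambda_j\}.$$

It remains to bound $\sum_j\rho^{j/2}|\xi_j(x)|$ uniformly in $x$.

*Step 3. A partition of the line for each level.* Fix $j$ and let $h_n=\|g_{nj}\|$. Add (3.5) over the main bins of level $j$. The nonzero terms are distinct members of a geometric progression, so their sum is at most $C$ times the largest. With (3.3) and the count of bins, we obtain

$$h_n\le Cd_j^{-5/2},\qquad\sum_nEh_n^2\le Ce^{r_j},\qquad\operatorname{tv}(p_j;\mathbb R)\le Ce^{r_j}.$$

Hence the non-random nondecreasing function

$$\Gamma(x)=\sum_nE\big[h_n\operatorname{tv}(g_{nj};(-\infty,x])\big]+\operatorname{tv}(p_j;(-\infty,x])$$

is at most $Ce^{r_j}$. The level sets of $\lfloor d_j\Gamma\rfloor$ form a partition $\mathcal P_j$ of $\mathbb R$ into at most $Cd_je^{r_j}$ intervals, possibly degenerate. Since $\operatorname{tv}(g_{nj};I)\le h_n$, every $I\in\mathcal P_j$ satisfies

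$$\sum_nE\big[\operatorname{tv}(g_{nj};I)^2\big]\le1/d_j,\qquad\operatorname{tv}(p_j;I)\le1/d_j.\tag{3.6}$$

Let $\omega_j$ be the largest oscillation of $\xi_j$ on a member of $\mathcal P_j$. Fix a point $x_I$ in each member $I$, and apply lemma 3 to the functions $g_{nj}-g_{nj}(x_I)$ on $I$. Here $\sigma^2=1/d_j$, $b=Cd_j^{-5/2}$ and $\log2K\le Cd_j$, so

$$E\omega_j\le C.\tag{3.7}$$

*Step 4. A joint bound for the levels.* For fixed $x$, the variable $g_{nj}(x)$ takes at most one nonzero value, and that value has modulus at most $d_j^{-5/2}$. Moreover,

$$g_{nj}^2(x)\le\frac{|Y_n(x)|\,1\{v_n(x)\in\Lambda_j\}}{Nv_n(x)},$$

so $\sum_nEg_{nj}^2(x)\le p_j(x)$ by (3.3). Define

$$\zeta_j(x)=\frac{|\xi_j(x)|}{(p_j(x)+1/d_j)^{1/2}},\qquad\psi_j(z)=z\min(z,d_j).$$

Lemma 1 with $b=d_j^{-2}$, together with $1/d_j\le\varepsilon$, gives $P(\zeta_j(x)\ge z)\le2\exp(-\psi_j(z)/(2+2\varepsilon))$. With $\kappa=\frac12(1+\varepsilon)^{-2}$, it follows that

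$$E\exp\big(\kappa\psi_j(\zeta_j(x))\big)\le C.\tag{3.8}$$

For fixed $x$, the variables $\zeta_0(x),\zeta_1(x),\dots$ are independent, because they involve disjoint sets of observations.

Let $\eta_j(x)$ be the infimum of $\psi_j(\zeta_j)$ over the member of $\mathcal P_j$ that contains $x$. The partitions $\mathcal P_0,\dots,\mathcal P_l$ consist of intervals, so their common refinement has at most $\sum_{j\le l}|\mathcal P_j|\le Cd_le^{r_l}$ members. Using one point from each member, independence and (3.8), we find

$$E\sup_x\exp\Big(\kappa\sum_{j\le l}\eta_j(x)\Big)\le C^{l+2}d_le^{r_l}\le2^{-l-1}d_l^{\,c}e^{r_l}$$

for some $c=c(\varepsilon)$. Divide by $d_l^{\,c}e^{r_l}$, sum over $l$, and use $t^+\le e^t$. This yields a random variable $D\ge0$ with $ED\le1$ such that

$$\kappa\sum_{j\le l}\eta_j(x)\le r_l+c\log d_l+D\qquad\text{for all }l\text{ and }x.\tag{3.9}$$

*Step 5. Summation.* By (3.9), $\eta_j(x)/d_j\le C(1+D)$. Also $z\le\sqrt{\psi_j(z)}+\psi_j(z)/d_j$ for $z\ge0$. Compare $x$ with the other points of its interval in $\mathcal P_j$ and use (3.6). This gives

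$$|\xi_j(x)|\le\big((p_j(x)+2/d_j)\,\eta_j(x)\big)^{1/2}+\omega_j+C(1+D).\tag{3.10}$$

Fix $x$, and let $j_1<\dots<j_s$ be the levels with $p_j(x)>0$. For all other levels $\xi_j(x)=0$. Each stratum occupies at most one level at $x$, so $s\le m$. Put $y_i=\rho^{j_i}$ and $y_{s+1}=0$. Summation by parts and (3.9) give

$$\kappa\sum_iy_i\eta_{j_i}(x)\le\sum_i(y_i-y_{i+1})\big(H_N(\rho^3y_i)+c\log d_{j_i}+D\big)\le\rho^{-3}J+C\log(2+J)+D .$$

Since $\sum_j(p_j(x)+2/d_j)\le1+\varepsilon$, the Cauchy–Schwarz inequality and (3.10) now yield

$$\sum_j\rho^{j/2}|\xi_j(x)|\le(1+\varepsilon)^{3/2}\sqrt{2\big(\rho^{-3}J+C\log(2+J)+D\big)}+\sum_j\rho^{j/2}\omega_j+C(1+D).$$

The right-hand side does not depend on $x$. By (3.7), it exceeds $((1+\varepsilon)/\rho)^{3/2}\sqrt{2J}$ by a variable with expectation at most $C\log(2+J)$. Step 2 covers the remaining bins. □

**PROOF OF THE COROLLARY.** Suppose first that $\phi$ is unbounded. By (3.4), $H(y)\ge\log2$ for $y<\phi(u)/e$, so (1.4) fails. Tightness fails too. Indeed, a uniform sample of size $N=\lceil1/u\rceil$ misses $(0,u]$ with probability at least $\frac18$, and then $T_N\ge\sqrt{\phi(u)}$.

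If $\phi$ is bounded, we may multiply $q$ by a constant so that $\phi\le1$. Since $J_{N,\infty}\uparrow\int_0^\infty H(y)\,dy$, the criterion (1.4) follows from the two parts of theorem 1 with $m=\infty$.

If $q(u)/\sqrt u$ is nonincreasing, each nonempty set $\{\phi>y\}$ is an interval with right endpoint $\frac12$. Therefore

$$H(y)=\int_0^{1/2}\frac{1\{\phi(u)>y\}\,du}{u\log(e/(2u))},\qquad\int_0^\infty H(y)\,dy=\int_0^{1/2}\frac{du}{q^2(u)\log(e/(2u))},$$

which gives (1.5).

Finally, let $\phi\le1$ and suppose that (1.4) fails. For $r=1,2,\dots$, take an example from the proof of theorem 1(a), with $\varepsilon=\frac12$, for which the first sum in (3.2) is at least $4^r$. Let $\pi_{ri}$ be its stratum proportions, and translate its df's to $[r,r+1]$. Arrange all these df's in one sequence in which the $i$th df of example $r$ has limiting frequency $2^{-r}\pi_{ri}$. Almost every sequence of independent draws with these probabilities will do.

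On $(r,r+1)$, only example $r$ contributes to (1.2). Splitting an i.i.d. stratum into singletons does not change (1.2), and lemma 4 remains applicable when $\nu$ increases. So (3.2) holds for all large $N$ with the new stratum sizes, and its first sum has limit at least $2^{-r/2}4^r>2^r$. Hence $\limsup_NE(2^r-T_N)^+\le C$ for every $r$, and $T_N\to\infty$ in probability. □

**PROOF OF THEOREM 2.** Put $\beta=\frac12-\delta$, $W=N\sigma_N^2$ and $R=N(\mathbb F_N-\bar F_N)$, so that

$$T_N^*=N^{-\delta}\sup_{W>0}|R|/W^\beta .$$

Take $X_n=F_n^{-1}(U_n)$ with independent uniform $U_n$. Define $Y_n$ and $v_n$ as before, for strata of size one. Then $R=\sum_n(Y_n-EY_n)$ and $\sum_nE|Y_n|=\sum_nv_n\le2W$. In this proof $C$ is absolute.

Let $1\le w\le N$. The level sets of $\lfloor N\bar F_N/w\rfloor$ are at most $2N/w$ intervals. In each such interval $I$ that meets $\{W\le w\}$, choose $x_I$ with $W(x_I)\le w$, and put

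$$f_{nI}(x)=1\{X_n\le x\}-1\{F_n(x_I)>\tfrac12\},\qquad x\in I .$$

We have $\|f_{nI}\|\le1$. Also $f_{nI}$ vanishes unless $Y_n(x_I)\ne0$ or $1\{X_n\le x\}$ is non-constant on $I$. Thus $\sum_nE\|f_{nI}\|^2\le3w$, and lemma 3 gives

$$E\sup_{W\le w}|R|\le Cw^{1/2}\log(4N/w).\tag{3.11}$$

We divide the supremum in $T_N^*$ into three parts.

*Case 1. $W\ge1$.* Apply (3.11) to the sets $\{w/2\le W\le w\}$, for the powers of two $w$ with $2\le w\le N$. This part has expectation at most $C\sum_w(w/N)^\delta\log(4N/w)$, which is bounded by a number depending only on $\delta$. This proves the second assertion of (a).

*Case 2. $N^{-3/4}\le W\le1$.* By (3.11), this part has expectation at most $CN^{3\beta/4-\delta}\log4N$. For $\delta\ge\frac14$ this is bounded in $N$. For $\delta<\frac14$ it is $o(N^{\beta-\delta})$.

*Case 3. $0<W\le N^{-3/4}$.* Classify these points $x$ by the set $\{n:F_n(x)>\frac12\}$. This set increases with $x$, so there are at most $N+1$ classes. Within one class, $v_n$ is nonincreasing for $n$ in the set and nondecreasing for the other $n$. Treating the two groups separately, we get $\sum_n\sup v_n\le4N^{-3/4}$, with suprema over the class.

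The probability that $Y_n\ne0$ somewhere in the class is at most $\sup v_n$. By independence, this happens for two different $n$ with probability at most $8N^{-3/2}$. Outside an event of probability at most $16N^{-1/2}$, we therefore have $\sum_n|Y_n(x)|\le1$ throughout case 3.

Let $\mu_N=\min_nU_n(1-U_n)$. If $Y_n(x)\ne0$, then $v_n(x)\ge\min(U_n,1-U_n)$, and so $W(x)\ge\mu_N$. In case 3 we thus always have

$$N^{-\delta}|R|/W^\beta\le N^{\beta-\delta}(N\mu_N)^{-\beta}\sum_n|Y_n|+2.\tag{3.12}$$

The law of $\mu_N$ does not depend on the df's. For $t>0$ and $N\ge4t$,

$$P(N\mu_N>t)=(1-4t/N)^{N/2}\to e^{-2t}.\tag{3.13}$$

If $\delta\ge\frac14$, then $\beta\le\delta$, and the three cases prove (a). For the finitely many $N$ at which $16N^{-1/2}$ exceeds a given tolerance, use (3.12) with $\sum|Y_n|\le N$.

If $\delta<\frac14$, the three cases give

$$N^{\delta-\beta}T_N^*\le(N\mu_N)^{-\beta}+o_P(1),$$

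uniformly in the df's. For the reverse inequality, let $X_n=(n-1+U_n)/N$. At $x=(n-1+u)/N$ with $0<u<1$, we have $W=u(1-u)$ and $R=1\{U_n\le u\}-u$. Take the $n$ that attains $\mu_N$, and let $u$ tend to $U_n$ from either side. Since $\max(U_n,1-U_n)\ge1-2\mu_N$,

$$N^{\delta-\beta}T_N^*\ge(1-2\mu_N)(N\mu_N)^{-\beta}.$$

As $\beta-\delta=\frac12-2\delta$, part (b) follows from (3.13). □
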